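# Quantifying the Limits of Exact Emulation: Superlinear Lower Bounds for ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Zvigelsky and Hart turn a circuit into a ReLU network one gate at a time. The network is exact on finite-precision inputs and, for tropical circuits, on real inputs too. We ask how small an exact network can be when its depth, wiring and real weights are unrestricted.

First, we give an explicit 0/1 optimization problem in $d$ variables whose value requires $\Omega((d/\log d)^{4/3})$ neurons. Counting linear pieces cannot give more than $d$ for such a problem. Second, we determine the real-input size of a family of tropical circuits up to logarithmic factors, and find that emulating their components separately is optimal. Third, we show that finite precision changes the exponent. For almost every 3-uniform hypergraph on $m$ vertices, the sum of the minima over its edges needs $m^{5/3-o(1)}$ neurons on real inputs, while $O(m\log^2m)$ suffice at every finite precision.

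## 1 Introduction

Neural networks are increasingly studied as a model of computation, in which the cost of a task is the size of the smallest network that solves it. Kratsios, Zvigelsky and Hart [16] prove a general upper bound on this cost. Their *surgery* exchanges each gate of a circuit for a ReLU block, so that the number of gates controls the size of the network.

Deciding how far this can be improved requires lower bounds against all networks, including those that bear no resemblance to the circuit. Few such bounds are available, even for combinatorial optimization.

> **Question 1.** *Is there an explicit 0/1 optimization problem whose value needs polynomially more neurons than it has inputs?*

Section 2.2 of [16] distinguishes computing at a finite precision and then refining it from computing on real numbers at the outset. For tropical circuits, surgery produces the same network in both settings. An optimal emulator need not do so.

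> **Question 2.** *How much of the cost of surgery is necessary, and does the answer depend on whether the inputs have finite precision?*

Our answers are as follows.

- **An explicit hard task.** Question 1 has a positive answer, with exponent $4/3$ (Theorem 1).
- **Real inputs.** In a typical sum of minima where each input occurs about $\Delta$ times, each input costs about $\Delta^{1/3}$ neurons and $\Delta^{1/2}$ parameters at least. Both exponents are sharp (Theorem 2).
- **Digital inputs.** On graphs and 3-uniform hypergraphs, $O(\log^2m)$ neurons per input suffice at every precision (Theorem 3).

The lower bounds share one idea. A neuron whose pre-activation is non-zero at a point is linear near that point. On an input $v_1+\varepsilon v_2+\varepsilon^2v_3+\cdots$ with $\varepsilon$ small enough, each neuron can therefore make a decision at only one scale. A network that is exact on real inputs must divide its neurons among many scales. On a grid, it can amplify them all to a common scale.

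### 1.1 Related Literature

**Neural Networks and Combinatorial Optimization.** Circuit emulation is developed further in [15], and exact real-input networks for maximum flow appear in [13]. Exponential lower bounds for explicit 0/1 polytopes are known for monotone and input-convex networks [12, 14]. These bounds restrict the signs of the weights.

**Lower Bounds With Unrestricted Weights.** Counting linear pieces works for highly oscillatory functions [22]. However, $U$ neurons can create exponentially many pieces, and a 0/1 problem in $d$ variables has at most $2^d$. Communication complexity gives bounds up to linear in the dimension [24].

The closest work is by Safran [20]. He shows that computing the maximum at depth $3\le k\le\log\log d$ needs width $\Omega(d^{1+1/(2^{k-2}-1)})$, which becomes linear as $k$ approaches $\log\log d$. Our localization lemma adapts the removal of biases in [11, 20]. We know of no earlier bound $d^{1+\Omega(1)}$ for an explicit 0/1 polytope at unrestricted depth.

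**Counting and Direct Sums.** VC-dimension bounds [2, 9] count the behaviours of networks on a fixed finite set. For the tasks in Table 1 they give at most linear lower bounds, and Theorem 3 shows that no argument on a fixed grid can do much better. Theorem 2 is a direct-sum statement. Such statements can fail for Boolean circuits [23].

**Borrowed Tools.** Separated scales are classical in decision-tree lower bounds [10]. Theorem 1 is proved by gate elimination, and supplies a hard table as part of the input, following Nechiporuk [18] and Andreev [1]. It also uses the rank condenser of Gabizon and Raz [8], the evasive-set view of linear data structures [7], and a linear-algebra count in the style of [19]. Our upper bounds combine bit extraction [3], remainder trees [5], and the Chinese-remainder packing familiar from homomorphic encryption [21].

## 2 Preliminaries

### 2.1 Digital Computing

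The grid of precision $q$ used in [16] is
$$\mathbb R_q=\{k2^{-q}:k\in\mathbb Z,\ |k|<2^{2q+1}\}.$$
There, inputs lie in $\mathbb R_q$ and weights in $\mathbb R_{q+1}$. We evaluate networks in exact arithmetic, and our sums do not wrap around.

### 2.2 Networks

A *ReLU network* $\Phi$ with $m$ inputs and $U$ neurons is given by
$$z_j(x)=b_j+\langle\lambda_j,x\rangle+\sum_{l<j}\omega_{jl}\operatorname{ReLU}(z_l(x)),\qquad j=1,\dots,U+1,$$
with arbitrary real coefficients. The functions $z_1,\dots,z_U$ are the *pre-activations*, and $\Phi=z_{U+1}$ is the output. We call $\lambda_j$ the *input form* of neuron $j$.

The *parameters* are the non-zero weights and biases. A network is *homogeneous* if all its biases vanish. It *computes* $f$ on a set if it equals $f$ there. This model includes all depths and all skip connections.

### 2.3 Notation

We write $[m]=\{1,\dots,m\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $I[\cdot]$ for the truth value of a statement. Logarithms are binary. The constants $c,C>0$ and all implied constants are absolute.

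For $G\subseteq\{0,1\}^d$ and a hypergraph $E$ on $[m]$, put
$$h_G(x)=\max_{g\in G}\langle g,x\rangle,\qquad f_E(x)=\sum_{e\in E}\min_{i\in e}x_i .$$
The function $f_E$ is a tropical circuit of depth two. If the edges have size $r$, surgery computes it with $O(r|E|)$ parameters.

## 3 Main Results

Our first result answers Question 1.

**Theorem 1 (An Explicit Superlinear Lower Bound).** *For every sufficiently large power of two $t$ there is a set $G_t\subseteq\{0,1\}^d$, with $d=\Theta(t^3\log t)$, such that:*

1. *membership in $G_t$ is decidable by a single polynomial-time algorithm;*
2. *every ReLU network computing $h_{G_t}$ on a neighbourhood of the origin has $\Omega((d/\log d)^{4/3})$ neurons.*

The problem is explicit in the same sense as the travelling salesperson problem: feasible solutions are easy to recognize. We do not claim that it can be optimized in polynomial time. The next two results concern functions with small tropical circuits.

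**Theorem 2 (The Cost of Real Inputs).** *Let $\mathcal H$ be an $r$-uniform hypergraph on $[m]$, $r\ge2$, in which every vertex has degree $\Delta\ge Cr^6\log m$.*

*(i) For all but a fraction $2^{1-|\mathcal H|/4}$ of the subsets $E\subseteq\mathcal H$, every ReLU network computing $f_E$ on $[0,1]^m$ has at least*
$$\frac{cm}{r^2}\Big(\frac{\Delta}{\log m}\Big)^{1/3}\ \text{neurons}\qquad\text{and}\qquad\frac{cm}{r^2}\Big(\frac{\Delta}{\log m}\Big)^{1/2}\ \text{parameters.}$$

*(ii) Suppose $\mathcal H$ is a disjoint union of complete $r$-uniform hypergraphs on $2r$ vertices. Then every $f_E$ is computed on $\mathbb R^m$ by a network with $O(r^2m\Delta^{1/3})$ neurons, and by one with $O(r^2m\Delta^{1/2})$ parameters. Both networks treat the components separately.*

In (ii) we have $r=O(\log\Delta)$. So if each component is regarded as one gate, surgery with the right gate emulators is optimal up to logarithmic factors.

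**Theorem 3 (Near-Linear Emulation at Every Precision).** *Let $E$ be any graph or 3-uniform hypergraph on $[m]$, and let $q\ge1$. Then $f_E$ is computed on $\mathbb R_q^m$ by a ReLU network with $O(m\log^2m)$ neurons. For a graph, the network has $O(m\log^2m)$ parameters. Its weights and biases are integers, and they lie in $\mathbb R_{q+1}$ when $q\ge Cm\log m$.*

| $E$ | Resource | Surgery [16] | Every grid (Theorem 3) | Real inputs (Theorem 2) |
|---|---|---|---|---|
| Graph | Neurons | $O(m^2)$ | $O(m\log^2m)$ | $\Omega(m^{4/3}/\log^{1/3}m)$ |
| Graph | Parameters | $O(m^2)$ | $O(m\log^2m)$ | $\Omega(m^{3/2}/\log^{1/2}m)$ |
| 3-uniform | Neurons | $O(m^3)$ | $O(m\log^2m)$ | $\Omega(m^{5/3}/\log^{1/3}m)$ |

*Table 1. The cost of $f_E$. The upper bounds hold for every $E$. The lower bounds take $\mathcal H$ complete and hold for almost every $E$.*

## 4 Applications

### 4.1 The Precision of the Weights

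In [16], the precision of the weights keeps pace with that of the inputs. If it falls far behind, the real-input lower bound applies on a digital computer.

**Corollary 1.** *Let $m$ be large, $\beta\ge1$ and $q\ge m^4\beta$. For almost every 3-uniform $E$, every network with weights and biases in $\mathbb R_\beta$ that computes $f_E$ on $\mathbb R_q^m$ has $\Omega(m^{5/3}/\log^{1/3}m)$ neurons. With weights and biases in $\mathbb R_{q+1}$, $O(m\log^2m)$ neurons suffice.*

### 4.2 Algorithms That Branch

Algorithms often use comparisons to compute continuous functions. Removing the comparisons can cost a polynomial factor at any depth.

**Corollary 2.** *If neurons may also use the activation $z\mapsto I[z>0]$, then $O(m\log^2m)$ neurons compute $f_E$ on $[0,1]^m$ for every 3-uniform $E$. With ReLU alone, almost every such $E$ needs $m^{5/3-o(1)}$ neurons.*

### 4.3 Weighted Total Variation

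**Corollary 3.** *If the numbers $c_{ij}$ are algebraically independent over $\mathbb Q$, then computing $\sum_{i<j}c_{ij}|x_i-x_j|$ on $[0,1]^m$ takes $\Omega(m^{3/2})$ neurons.*

Counting the weights of a network gives only $\Omega(m)$ here.

## 5 Conclusion

Exactness on real inputs forces polynomially superlinear size at every depth, both for an explicit 0/1 problem and for typical tropical circuits of depth two. It also makes separate emulation of components nearly optimal. The distinction drawn in [16] between finite and infinite precision thus changes the exponent of the optimal size.

**Future Work.** We have not determined the real-input exponents for the tasks in Table 1, and our proofs do not cover uniform approximation. It would also be interesting to prove Theorem 1 for a standard problem such as maximum flow.

# Appendix

## A Localization

Given a network $\Phi$ and a point $v$, its *localization* $\Phi_v$ is obtained as follows. Erase all biases, delete the neurons with $z_j(v)<0$, and replace ReLU by the identity in the neurons with $z_j(v)>0$. The neurons with $z_j(v)=0$ keep their ReLU, and we say they *survive*.

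**Lemma 1 (Localization).**

*(i) Suppose every pre-activation that is non-zero at $v$ has the same sign at $v+y$, as is the case for small $y$. Then each retained pre-activation of $\Phi_v$, and its output, takes the value $z_j(v+y)-z_j(v)$ at $y$.*

*(ii) Substituting out the identity neurons gives a homogeneous ReLU network on the survivors, in their original order. Its input forms satisfy $\lambda'_j\in\operatorname{span}(\lambda_1,\dots,\lambda_j)$. If $\Phi$ is homogeneous, then also $\langle\lambda'_j,v\rangle=0$.*

*Proof.* Suppose $z_l$ changes by $\delta$ between $v$ and $v+y$. Then $\operatorname{ReLU}(z_l)$ changes by $0$, $\delta$ or $\operatorname{ReLU}(\delta)$ according as $z_l(v)$ is negative, positive or zero. Induction on $j$ gives (i).

Substitution adds only multiples of earlier input forms to $\lambda_j$, which gives the first claim of (ii). If $\Phi$ is homogeneous, every survivor vanishes at $v+\varepsilon v$. By (i) and homogeneity, all survivors in $\Phi_v$ vanish at the input $v$. Their defining equations then read $\langle\lambda'_j,v\rangle=0$. ∎

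## B Proof of Theorem 1

### B.1 The Feasible Set

Put
$$\ell=10\log t,\qquad K=t^3,\qquad M=2\ell K+1,\qquad R=13t,\qquad N=13t^2,$$
and let $p<2t^6$ be the least prime above $t^6$. For large $t$,
$$2\ell\le t,\qquad p>\max\{MR^2,\,2RN\},\qquad 2^\ell>pM+pN+M+\ell+1. \tag{1}$$

A *table* is a matrix $T\in\mathbb F_p^{R\times N}$, with columns $T_j$. For $\alpha\in\mathbb F_p$, let $\Gamma_\alpha$ be the $M\times R$ matrix with entries $\alpha^{ki}$, where $k\in[M]$ and $i\in[R]$.

A table determines vectors $w_a\in\{0,\dots,p-1\}^M$, indexed by *labels* $a\in\{0,1\}^\ell$. Go through the labels with at least two ones in lexicographic order. Assign to them first the $M$ unit vectors, and then the $pN$ vectors $\Gamma_\alpha T_j$. There are enough labels by (1). All other labels receive the zero vector.

Let $m_s=2\ell s+1$. For $s\le K$, define $X_s\subseteq\{0,1\}^{m_s}$ by $X_0=\{0,1\}$ and
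$$X_{s+1}=\Big\{(g,a,b)\in X_s\times\{0,1\}^\ell\times\{0,1\}^\ell:\ \sum_{i=1}^\ell2^{i-1}b_i=\langle w_a,g\rangle\Big\}.$$
Here and below, $w_a$ is truncated to its first $m_s$ coordinates. Each stage thus appends a label and the corresponding checksum of everything before it. By (1), every pair $(g,a)$ has exactly one checksum $b$.

Finally, let $G_t$ consist of all pairs $(\operatorname{bin}T,g)$, where $\operatorname{bin}T$ is the entrywise binary encoding of a table $T$, and $g$ lies in the set $X_K$ built from $T$. Its dimension is $d=RN\lceil\log p\rceil+M=\Theta(t^3\log t)$. Membership is decided in polynomial time by recomputing the checksums.

### B.2 A Hard Table

**Lemma 2 (No Sparse Dictionary).** *There is a table with the following property. For every real $R\times M$ matrix $A$ of rank $R$ and every list of $3t^2$ vectors in $\mathbb R^R$, some $Aw_a$ is not a linear combination of $2t$ vectors from the list.*

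*Proof.* Let $\mathcal O\subset\mathbb R$ be the valuation ring of Fact 2 in Appendix F. Its residue field contains $\mathbb F_p$.

Call a table *bad* if it is the residue of a matrix in $\mathcal O^{R\times N}$ of the form $DS$, where $D\in\mathbb R^{R\times3t^2}$, $S\in\mathbb R^{3t^2\times N}$, and each column of $S$ has at most $2t$ non-zero entries.

**Step 1: Some table is not bad.** Fix $2t$ allowed positions in each column of $S$. There are at most $(3t^2)^{2tN}\le p^{26t^3}$ choices. The entries of $DS$ are now quadratic polynomials in $3t^2R+2tN=65t^3$ variables.

Represent the entries of a table $T$ by integers and set
$$P_T(Y)=\prod_{i,j}\big(1-(Y_{ij}-T_{ij})^{p-1}\big).$$
For each table $T'$ that is bad with the fixed positions, choose a witness $Y_{T'}=DS$. The square matrix $(P_T(Y_{T'}))$ indexed by these tables reduces to the identity. It is therefore non-singular over $\mathbb R$, and the corresponding real polynomials $P_T(DS)$ are linearly independent.

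These polynomials have degree at most $2(p-1)RN<p^2$, so there are at most $(p^2)^{65t^3}$ of them. In total, at most $p^{156t^3}$ of the $p^{169t^3}$ tables are bad.

**Step 2: A table that violates the lemma is bad.** Let $A$ and a list witness the violation. We may multiply both on the left by any invertible real matrix.

Choose an $R\times R$ minor of $A$ that divides all the others in $\mathcal O$, and multiply by the inverse of that submatrix. By Cramer's rule, $A$ now has entries in $\mathcal O$ and contains an identity submatrix. Its residue $\bar A$ has rank $R$.

Following [8], we claim that $\bar A\Gamma_\alpha$ is invertible for some $\alpha\in\mathbb F_p$. View row $j$ of $\bar A$ as the polynomial $\phi_j(X)=\sum_k\bar A_{jk}X^k$. Row operations do not affect the claim, so assume that the degrees satisfy $d_1<\dots<d_R$. Then
$$\det(\bar A\Gamma_\alpha)=\det\big(\phi_j(\alpha^i)\big)_{j,i}.$$
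By the rearrangement inequality, the diagonal term is the unique term of largest degree in $\alpha$. The determinant is therefore a non-zero polynomial of degree at most $MR^2<p$. This proves the claim.

Lift this $\Gamma_\alpha$ to an integer matrix $\Gamma$, and put $B=(A\Gamma)^{-1}A$. Since $\det(A\Gamma)$ is a unit of $\mathcal O$, the entries of $B$ lie in $\mathcal O$. If $a_j$ is the label assigned to $\Gamma_\alpha T_j$, then $Bw_{a_j}$ has residue $T_j$. Each $Bw_{a_j}$ is a combination of $2t$ vectors from the transformed list. Hence $T$ is bad. ∎

### B.3 Eliminating Neurons

Fix a table as in Lemma 2, and write $h_s=h_{X_s}$. For a label $a$, define
$$v_a=\big(w_a,\ \ 2^\ell(2a-\mathbf 1),\ \ -(1,2,\dots,2^{\ell-1})\big)\in\mathbb R^{m_{s+1}}.$$
The inner product of $v_a+(x,0,0)$ with a point $(g,a',b)\in X_{s+1}$ is
$$\langle g,x\rangle+\langle w_a-w_{a'},g\rangle+2^\ell\big(\|a\|_1-\|a-a'\|_1\big).$$
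The middle term is less than $pM<2^\ell$. So for every $g$ the best choice is $a'=a$, and
$$h_{s+1}\big(v_a+(x,0,0)\big)=h_s(x)+2^\ell\|a\|_1. \tag{2}$$

Given a homogeneous network for $h_{s+1}$, a *move with label $a$* localizes it at $v_a$, substitutes out the identity neurons, and sets the last $2\ell$ inputs to zero. By (2) and Lemma 1, the result computes $h_s$ near the origin. By homogeneity, it computes $h_s$ everywhere. The move removes every neuron whose pre-activation is non-zero at $v_a$.

**Lemma 3 (One Phase).** *Let $15t\le s\le K$. If $h_s$ has a homogeneous network with $U$ neurons, then $h_{s-15t}$ has one with at most $\max\{U-t^2,0\}$ neurons.*

*Proof.* Mark the first $\min\{U,t^2\}$ neurons. After any sequence of moves, the remaining marked neurons still come first. They therefore depend only on the inputs and on each other. We remove all of them within $15t$ moves.

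Call the last $2\ell$ coordinates of a vector its *tail*, and the other coordinates its *head*.

**Step 1: Large rank.** Suppose the heads of the marked input forms have rank at least $R$. Choose $R$ marked neurons with independent heads. Let $A$ be the matrix of these heads, padded with zero columns to width $M$. For each chosen neuron $j$,
$$(Aw_a)_j=z_j(v_a)-\sum_{l<j}\omega_{jl}\operatorname{ReLU}(z_l(v_a))-\langle\operatorname{tail}\lambda_j,\operatorname{tail}v_a\rangle .$$

Read these equations as one identity in $\mathbb R^R$. A marked neuron $l$ contributes $z_l(v_a)$ times one of two fixed vectors, depending on its sign. The tails contribute a combination of $2\ell$ fixed vectors. This gives a list of at most $2t^2+2\ell\le3t^2$ vectors that does not depend on $a$.

If at most $t$ marked pre-activations are non-zero at $v_a$, then $Aw_a$ is a combination of at most $t+2\ell\le2t$ listed vectors. By Lemma 2 this fails for some $a$. The move with that label removes more than $t$ marked neurons. Repeat while the heads have rank at least $R$. This takes at most $t$ moves.

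**Step 2: Small rank.** The marked input forms, including their tails, now have rank less than $R+2\ell\le14t$. We show that this rank, while positive, can be lowered by one move.

If all marked heads vanish, any move reduces the rank to zero by Lemma 1(ii).

Otherwise, let $\lambda$ be a marked input form with non-zero head. We claim that $\langle\lambda,v_a\rangle\ne0$ for some $a$. Suppose not. The contribution of the tail is an affine function of $a$. It vanishes whenever $\|a\|_1\le1$, since there $w_a=0$, so it vanishes identically. The head is then orthogonal to every $w_a$, including the unit vectors. This is a contradiction.

Make the move with such a label $a$. By Lemma 1(ii), the new marked forms are restrictions of vectors in the old span that are orthogonal to $v_a$. These vectors form a proper subspace, so the rank drops.

After at most $14t$ such moves, all marked input forms vanish. By induction along the order, the remaining marked neurons are identically zero, and we delete them. Arbitrary further moves bring the total to exactly $15t$. ∎

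**Proof of Theorem 1.** Suppose $U$ neurons compute $h_{G_t}$ near the origin. Localizing there gives a homogeneous network for $h_{G_t}$ on $\mathbb R^d$.

Let $T$ be the table of Lemma 2. For $\|x\|_1<1$,
$$h_{G_t}(2\operatorname{bin}T-\mathbf 1,\ x)=\|\operatorname{bin}T\|_1+h_K(x),$$
because every other table loses at least $1$ in the first group of coordinates. Localize at $(2\operatorname{bin}T-\mathbf 1,0)$ and set the table inputs to zero. This gives a homogeneous network for $h_K$ with at most $U$ neurons.

Apply Lemma 3 a total of $\lfloor t^2/15\rfloor$ times. The remaining function $h_s$ is not linear, since $|X_s|\ge2$, so at least one neuron remains. Therefore
$$U>t^2\lfloor t^2/15\rfloor=\Omega\big((d/\log d)^{4/3}\big).\qquad∎$$

## C Proof of Theorem 2(i)

A homogeneous network, possibly with identity neurons, is *$\tau$-quiet* on a set $Y$ if, at each $y\in Y$, at most $\tau$ of its ReLU neurons have a non-zero pre-activation. We show that every network has a quiet localization, and that quiet networks store little information.

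### C.1 Finding a Quiet Point

**Lemma 4 (Quiet Point).** *Let $\Phi$ have at most $U$ neurons, and let $r,K\ge1$ be integers. There is $v\in[0,1)^m$, with at most $r(K-1)$ non-zero coordinates, such that $\Phi_v$ is $\lfloor U/K\rfloor$-quiet on $\{\mathbf 1_S:|S|\le r\}$.*

*Proof.* Let $\mu_s$ be the least number of vanishing pre-activations at a point of $[0,1)^m$ with at most $rs$ non-zero coordinates. Since $U\ge\mu_0\ge\dots\ge\mu_K\ge0$, some $s<K$ satisfies $\mu_s-\mu_{s+1}\le U/K$. Let $v$ attain $\mu_s$.

For $|S|\le r$ and small $\varepsilon>0$, at least $\mu_{s+1}$ pre-activations vanish at $v+\varepsilon\mathbf 1_S$. By continuity, all of them also vanish at $v$. So at most $U/K$ survivors become non-zero, and Lemma 1(i) applies. ∎

### C.2 Counting Quiet Networks

A *family* is a homogeneous architecture with $U$ neurons, each designated ReLU or identity, whose weights are integer polynomials in some real variables $\theta$. Its *members* are obtained by assigning values to $\theta$.

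**Lemma 5 (Few Effective Parameters).** *Let $\emptyset\ne Y\subseteq\{0,1\}^m$. There is a list of at most $(2|Y|(2U+1)^\tau)^{m+U}$ families, each with at most $(m+U)(\tau+1)+1$ variables and degree at most $m+U+1$, with the following property. Every homogeneous ReLU network with $U$ neurons that is $\tau$-quiet on $Y$ has the same pre-activations and outputs on $Y$ as a member of a listed family.*

*Proof.* Form the matrix with one row for each $y\in Y$, whose columns hold the $m$ inputs followed by the $U$ activations. Let $J$ be the set of columns that are not in the span of earlier columns. Choose $Y_0\subseteq Y$ so that the $Y_0\times J$ submatrix $X$ is square and invertible.

On $Y$, each $z_j$, including the output, is a combination of the columns in $J$ that precede neuron $j$. Use the coefficients of this combination as the weights into $j$. By induction, no value on $Y$ changes. The coefficient vector is
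$$(\det X)^{-1}\operatorname{adj}(X)\,\big(z_j(y)\big)_{y\in Y_0}. \tag{3}$$

Record $J$, $Y_0$, and the signs of all pre-activations on $Y_0$. We have $|Y_0|\le m+U$, and each point has at most $(2U+1)^\tau$ possible sign vectors. This gives the stated number of records.

Take as variables the non-zero pre-activations on $Y_0$, the outputs on $Y_0$, and $(\det X)^{-1}$. Given the record, each entry of $X$ is $0$, $1$ or a known variable. So (3) expresses the weights as integer polynomials of degree at most $|J|+1$. ∎

**Lemma 6 (Capacity).** *Let $\Lambda\ge\max\{2,m,U,|Y|,H\}$. The $\tau$-quiet homogeneous networks with at most $U$ neurons produce at most $\Lambda^{O((m+U)(\tau+1)^2)}$ output vectors in $\{0,\dots,H\}^Y$. Those that also have at most $U$ non-zero weights produce at most $\Lambda^{O(U(\tau+1))}$.*

*Proof.* Consider one family with $k$ variables and degree at most $m+U+1$. Fix $y\in Y$ and a set $A$ of at most $\tau$ ReLU neurons. Replace ReLU by the identity on $A$ and by zero elsewhere, and let $Q_{y,A,j}(\theta)$ be the resulting value of $z_j$. This is a polynomial of degree $\Lambda^{O(1)}$.

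Suppose $A$ is exactly the set of ReLU neurons $j$ with $Q_{y,A,j}(\theta)>0$. Induction on $j$ then shows that the $Q_{y,A,j}(\theta)$ are the true values. For a quiet member, such an $A$ exists at every $y$. Its output vector is therefore determined by the signs of the polynomials
$$Q_{y,A,j}\quad(j\le U)\qquad\text{and}\qquad Q_{y,A,U+1}-n\quad(0\le n\le H).$$
There are at most $|Y|(U+1)^\tau(U+H+1)$ of these. By Fact 1, the quiet members of the family produce $\Lambda^{O(k(\tau+1))}$ output vectors in $\{0,\dots,H\}^Y$.

For the first claim, substitute out the identity neurons, pad with zero neurons, and sum over the families of Lemma 5. For the second, choose the neuron types and the positions of the weights in $\Lambda^{O(U)}$ ways, and take the weights themselves as the variables. ∎

### C.3 Recovering the Hypergraph

Put $H=|\mathcal H|=m\Delta/r$ and $K=\lceil m/(2r^2)\rceil$. For $1\le u\le\Delta$, put $U=\lfloor um\rfloor$ and $\tau=\lfloor U/K\rfloor\le2r^2u$.

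Suppose $\Phi$ computes $f_E$ on $[0,1]^m$ with at most $U$ neurons. Take $v$ from Lemma 4, and let $P$ be its support. Then $|P|<m/(2r)$, so at most $H/2$ edges of $\mathcal H$ meet $P$. Let
$$Y=\{\mathbf 1_S:|S|\le r,\ S\cap P=\emptyset\}.$$
If $\mathbf 1_S\in Y$ and $\varepsilon>0$ is at most every non-zero coordinate of $v$, then
$$f_E(v+\varepsilon\mathbf 1_S)-f_E(v)=\varepsilon\,n(S),\qquad n(S)=\#\{e\in E:\emptyset\ne e\setminus P\subseteq S\}. \tag{4}$$
Hence the quiet network $\Phi_v$ outputs $n(S)\in\{0,\dots,H\}$ at $\mathbf 1_S$. For an edge $e\in\mathcal H$ disjoint from $P$, inclusion–exclusion and uniformity give
$$\sum_{S\subseteq e}(-1)^{r-|S|}n(S)=\#\{e'\in E:e'\setminus P=e\}=I[e\in E]. \tag{5}$$

Thus $E$ is determined by $P$, by its edges that meet $P$, and by the outputs of $\Phi_v$ on $Y$. Apply Lemma 6 with $\Lambda=(m+1)^r$. The logarithm of the number of such $E$ is at most
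$$m+H/2+O(mu^3r^5\log m).$$
For $u=cr^{-2}(\Delta/\log m)^{1/3}$ and small $c$, the last term is at most $H/8$. For large $C$, the hypothesis on $\Delta$ gives $u\ge1$ and $m\le H/8$. So at most $2^{3H/4}$ sets $E$ violate the neuron bound.

Now suppose $\Phi$ has at most $U$ parameters. After repeatedly deleting neurons with no outgoing weight, it has at most $U$ neurons. Localization adds no weights. The second part of Lemma 6 therefore replaces the last term above by $O(mu^2r^3\log m)$. This is at most $H/8$ for $u=cr^{-2}(\Delta/\log m)^{1/2}$. So at most $2^{3H/4}$ sets violate the parameter bound. ∎

## D Proofs of Theorem 2(ii) and Theorem 3

### D.1 Elementary Operations

We store each intermediate value $s$ as $\operatorname{ReLU}(s)-\operatorname{ReLU}(-s)$, so that reusing it costs $O(1)$ parameters. We use three operations.

- **Comparison.** For an integer $s$, we have $I[s>0]=\operatorname{ReLU}(s)-\operatorname{ReLU}(s-1)$.
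- **Gating.** For a bit $b$ and $|s|\le B$, we have $bs=\operatorname{ReLU}(s+Bb-B)-\operatorname{ReLU}(-s+Bb-B)$.
- **Long division.** Let $Q$ be a fixed positive integer and $0\le s<2^LQ$ an integer. For $j=L-1,\dots,0$, replace $s$ by $s-2^jQ\,I[s\ge2^jQ]$. This yields $s\bmod Q$ with $O(L)$ parameters. For $Q=1$, the comparisons are the binary digits of $s$.

### D.2 Proof of Theorem 2(ii)

Consider one component, with $k=2r$ vertices and chosen edge set $E'$. Put $F(S)=\#\{e\in E':e\subseteq S\}<2^k$.

**Step 1: Boolean inputs.** Split $\mathbf 1_S$ into three addresses $(a_1,a_2,a_3)$ of $k_1,k_2,k_3$ bits. Each indicator $I[a_i=n]$ is one neuron with $O(k)$ parameters, namely the ReLU of one minus a Hamming distance. Define the constants
$$C_{n_1n_2}=\sum_{n_3}F(n_1,n_2,n_3)\,2^{kn_3}.$$
Compute $\sum_{n_1}C_{n_1n_2}I[a_1=n_1]$ for each $n_2$, and select $n_2=a_2$ by gating. Extract the $k2^{k_3}$ binary digits of the result, and select the group of $k$ digits indexed by $a_3$.

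This network computes $F$. With $k_1,k_2,k_3$ balanced, it has $O(k2^{k/3})$ neurons. With $k_1=0$ and $k_2=k_3=r$, it has $O(k2^{k/2})$ parameters.

Replace every bias $b$ by $b\gamma$, where $\gamma\ge0$ is a new input. By homogeneity, the network now maps $(\gamma\mathbf 1_S,\gamma)$ to $\gamma F(S)$.

**Step 2: Real inputs.** Sort the inputs as $x_{(1)}\le\dots\le x_{(k)}$ using $O(k^2)$ minima and maxima. Put $\gamma_j=x_{(j+1)}-x_{(j)}$ and $S_j=\{i:x_i>x_{(j)}\}$. Coordinate $i$ of $\gamma_j\mathbf 1_{S_j}$ equals
$$\operatorname{ReLU}(x_i-x_{(j)})-\operatorname{ReLU}(x_i-x_{(j+1)}).$$
Telescoping each minimum gives the usual level-set formula [6]
$$f_{E'}(x)=|E'|\,x_{(1)}+\sum_{j<k}\gamma_jF(S_j).$$
So $k-1$ copies of the network from Step 1 suffice for one component, and fewer than $m$ copies suffice overall. Since $\Delta=\frac12\binom{2r}{r}\ge2^k/(4r)$, both bounds follow. ∎

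### D.3 Proof of Theorem 3

**Step 1: Sorting.** Run Batcher's sorting network (Fact 3) on $x\in\mathbb R_q^m$. At a comparator with inputs $s,s'$, compute the bit $I[2^q(s-s')>0]$ and swap by gating. The resulting permutation defines a total order $\prec$ on $[m]$ such that $i\prec j$ implies $x_i\le x_j$. Hence
$$f_E(x)=\sum_ig_ix_i,$$
where $g_i<m^2$ counts the edges whose $\prec$-first vertex is $i$.

Let $(s_j)$ be any vector with a known bound. We can apply the recorded swaps to it, take running sums, and undo the swaps. This computes all the sums $\sum_{j\prec i}s_j$, or all the sums $\sum_{j\succ i}s_j$, with $O(m\log^2m)$ parameters.

**Step 2: Packing the counts.** By Chebyshev's bounds, there are distinct primes $p_1,\dots,p_m$ between $m^2$ and $O(m^2)$. Let $\Pi$ be their product. Choose $0\le\delta_i<\Pi$ with $\delta_i\equiv I[i=j]\pmod{p_j}$ for all $j$.

For a graph, define the constants
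$$\sigma_k=\sum_{i:\{i,k\}\in E}\delta_i .$$
For a 3-uniform hypergraph, compute instead
$$\sigma_k=\sum_{j<k}\Big(\sum_{i:\{i,j,k\}\in E}\delta_i\Big)\Big(\sum_{i\prec j}\delta_i\Big).$$
The first bracket is a fixed weight, and the second comes from Step 1. This linear map adds $O(m)$ neurons. It is the only part of the network that needs more than $O(m\log^2m)$ parameters.

Use Step 1 again to compute
$$Z=\sum_i\delta_i\sum_{k\succ i}\sigma_k .$$
Modulo $p_i$, this is $\sum_{k\succ i}I[\{i,k\}\in E]$ for a graph, and
$$\sum_{j<k}I[\{i,j,k\}\in E]\;I[j\succ i]\;I[k\succ i]$$
for a 3-uniform hypergraph. In both cases $Z\bmod p_i=g_i$. Moreover $0\le Z\le m^5\Pi^3$, so $Z$ has $O(m\log m)$ bits.

**Step 3: Unpacking.** Place the primes at the leaves of a balanced binary tree. Reduce $Z$ modulo $\Pi$ at the root. At every other node, reduce the parent's remainder modulo the product of the primes below that node. By long division, each of the $O(\log m)$ levels costs $O(m\log m)$ parameters.

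The leaves now hold the counts $g_i$. Extract the $O(\log m)$ binary digits of each, and form $\sum_ig_ix_i$ by gating.

The only coefficients that depend on $q$ are $\pm2^q$ in the input comparisons and $\pm2^{q+1}$ in the gating of inputs. All others are integers of $O(m\log m)$ bits. This proves the last claim of the theorem. ∎

## E Proofs of the Corollaries

**Proof of Corollary 1.** We may assume $U\le m^2$. Let $1/\varepsilon$ be a power of two. At a point of $(\varepsilon^s\mathbb Z)^m$, every pre-activation is a multiple of $2^{-\beta U}\varepsilon^s$. Every pre-activation is also $L$-Lipschitz in the maximum norm, where $L=(2^{\beta+1}(m+U))^U$. Choose $\varepsilon$ with $\varepsilon L<2^{-\beta U}$ and $\log(1/\varepsilon)=O(m^2(\beta+\log m))$.

Repeat the proof of Lemma 4, restricting the points that define $\mu_s$ to $(\varepsilon^s\mathbb Z)^m$ and using the increment $\varepsilon^{s+1}\mathbf 1_S$. This increment changes the sign of no non-zero pre-activation. So Lemma 1(i) and (4) still apply.

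All points used lie in $\mathbb R_q^m$, because $K\log(1/\varepsilon)=O(m^3(\beta+\log m))\le q$. The count in Appendix C.3 is unchanged. The upper bound is Theorem 3. ∎

**Proof of Corollary 2.** Appendix D.3 uses the grid only to bound the inputs and to compare them. Perform these comparisons with the new activation. The lower bound is Theorem 2(i). ∎

**Proof of Corollary 3.** Since $|x_i-x_j|=x_i+x_j-2\min\{x_i,x_j\}$, we may consider $\sum c_{ij}\min\{x_i,x_j\}$ instead. Apply Lemma 4 with $r=2$ and $K=\lceil m/8\rceil$. The support $P$ of the resulting point has fewer than $m/4$ elements.

The weighted versions of (4) and (5) express each $c_{ij}$ with $i,j\notin P$ as an integer combination of outputs of the quiet localization. By Lemma 5, these $\Omega(m^2)$ algebraically independent numbers lie in a ring generated by at most $(m+U)(8U/m+1)+1$ reals. Comparing transcendence degrees gives $U=\Omega(m^{3/2})$. ∎

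## F Quoted Results

**Fact 1 (Warren's bound; see [9]).** Any $n\ge1$ real polynomials of degree at most $D\ge1$ in $k$ variables take at most $(8eDn)^k$ sign vectors in $\{-,0,+\}^n$.

**Fact 2 ([17, Theorem 10.2]).** For every prime $p$ there is a valuation ring $\mathcal O$ of $\mathbb R$ whose maximal ideal contains $p$. That is, $\mathcal O$ is a local subring that contains $x$ or $1/x$ for every non-zero real $x$, and its residue field has characteristic $p$. In particular, among finitely many reals that are not all zero, one divides all the others in $\mathcal O$.

**Fact 3 ([4]).** There is a sorting network on $m$ inputs with $O(m\log^2m)$ comparators.

## References

1. A. E. Andreev. On a method for obtaining more than quadratic effective lower bounds for the complexity of π-schemes. *Moscow Univ. Math. Bull.*, 1987.
2. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
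3. P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
4. K. Batcher. Sorting networks and their applications. *AFIPS*, 1968.
5. A. Borodin, R. Moenck. Fast modular transforms. *JCSS*, 1974.
6. G. Choquet. Theory of capacities. *Ann. Inst. Fourier*, 1954.
7. Z. Dvir, A. Golovnev, O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.
8. A. Gabizon, R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 2008.
9. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
10. D. Grigoriev, M. Karpinski, N. Vorobjov. Lower bound on testing membership to a polyhedron by algebraic decision and computation trees. *Discrete Comput. Geom.*, 1997.
11. C. Hertrich, A. Basu, M. Di Summa, M. Skutella. Towards lower bounds on the depth of ReLU neural networks. arXiv:2105.14835.
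12. C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
13. C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. arXiv:2102.06635.
14. C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.
15. A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.
16. A. Kratsios, D. Zvigelsky, B. Hart. Quantifying the limits of AI reasoning: systematic neural network representations of algorithms. arXiv:2508.18526.
17. H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.
18. E. I. Nechiporuk. On a Boolean function. *Soviet Math. Dokl.*, 1966.
19. L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *JAMS*, 2001.
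20. I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.
21. N. Smart, F. Vercauteren. Fully homomorphic SIMD operations. *Des. Codes Cryptogr.*, 2014.
22. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
23. D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes*, 1974.
24. G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.
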